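\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\IU}{I^{UNAS}}

\title{A non-area-specific empirical Bayes confidence interval for linear mixed models, valid to order $m^{-2}$ up to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Fay--Herriot model with $m$ areas, Hirose (2016) used a non-area-specific adjustment factor to obtain a confidence interval that is shorter than the direct interval and has coverage error $O(m^{-3/2})$. Her theorem concerns one variance parameter, fixed and positive, and leverages of order $1/m$. We replace her matching equation by a quadratic equation for the measure of uncertainty. Its root gives a closed-form interval for any linear target in a normal mixed model with linear covariance structure, from a single estimate of the variance parameters. We prove a non-asymptotic coverage expansion whose constant does not depend on the design. In standard models, the coverage error is $O(m^{-2})$ at interior points. The under-coverage is $O(m^{-2})$ uniformly, including at and near zero variances and singular covariance matrices. In area-level models the interval is always shorter than the direct interval. We also show that Hirose's own interval obeys the same expansion, and we give a lower bound on length that our interval attains, up to a constant, in the Fay--Herriot model.
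\end{abstract}

\section{Introduction}
Direct survey estimates for small areas are often too variable to give useful confidence intervals, so the areas are linked by a model. The standard choice is that of Fay and Herriot (1979): independently for $i=1,\ldots,m$,
\begin{equation}\label{FH}
\text{Level 1: } y_i\mid\theta_i\sim N(\theta_i,D_i);\qquad
\text{Level 2: } \theta_i\sim N(x_i'\beta,A).
\end{equation}
The $D_i>0$ are known, while $\beta\in\mathbb R^p$ and $A\ge0$ are not. Put $V=\mathrm{diag}(A+D_i)$ and $B_i=D_i/(A+D_i)$, and let $h_i=x_i'(X'X)^{-1}x_i$ be the leverage. Define
\[
g_{1i}=AB_i,\qquad g_{2i}=B_i^2x_i'(X'V^{-1}X)^{-1}x_i,\qquad
g_{3i}=\frac{2B_i^2}{(A+D_i)\tr V^{-2}}.
\]
The best linear unbiased predictor (BLUP) $\hat\theta_i(A)$ has mean squared error $g_{1i}+g_{2i}$. Throughout, $z$ is the upper $\alpha/2$ point of $N(0,1)$ and
\[
c=(1+z^2)/4 .
\]
As in Morris (1983), coverage refers to the joint law of the data and the target.

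The direct interval $y_i\pm z\sqrt{D_i}$ is exact but long. The plug-in intervals of Cox (1975) and Prasad and Rao (1990) have coverage error of order $m^{-1}$. Datta et al.\ (2002) and Diao et al.\ (2014) removed this term by correcting $z$. Yoshimori and Lahiri (2014) removed it by multiplying the residual likelihood $L_{RE}$ by an area-specific factor, which keeps the interval shorter than the direct one.

Hirose (2016) studied the intervals $\hat\theta_i\pm z(g_{1i}+g_{2i}+c_i^*g_{3i})^{1/2}$, evaluated at the maximizer of $\tilde L(A)L_{RE}(A)$. Her main theorem gives coverage error $O(m^{-3/2})$ when
\begin{equation}\label{match}
(\log\tilde L)'(A)=\frac{2-c-c_i^*}{A+D_i}+\frac cA .
\end{equation}
The choice $c_i^*=2-c$ leads to the non-area-specific (NAS) factor $\tilde L=A^c$. Her interval $I_i^{NAS}$ uses this choice, with an area-specific substitute whenever the result would not be shorter than the direct interval. The order $m^{-3/2}$ is also the one used in the recent work of Sen et al.\ (2025).

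For more general mixed models, second-order intervals have been obtained by the bootstrap (Chatterjee et al.\ 2008) and by analytic corrections (Ito and Kubokawa 2018a,b). Hall and Maiti (2006) reach order $m^{-2}$, and higher orders by iteration, by bootstrap calibration of an interval around the regression prediction. These expansions are made at a fixed interior parameter. They give no guarantee when a variance is comparable to its standard error, although shrinkage gains most when the variance is small.

Finite-sample valid intervals are available for particular models (Qiu et al.\ 2018; Syring et al.\ 2022; Nguyen and Gupta 2023), but we know of no second-order bound on their conservativeness. Ekvall and Bottai (2025) and Shedden and Ekvall (2026) obtain first-order inference that is uniform near the boundary, for the covariance parameters rather than for random effects.

We construct an interval with the following stronger forms of Hirose's five properties.

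\medskip\noindent{\bf Desired properties}
\begin{description}
\item[(i)] The coverage error is $O(m^{-2})$ at interior points, and the under-coverage is $O(m^{-2})$ uniformly up to and on the boundary.
\item[(ii)] In area-level models, it is shorter than the direct interval in every sample.
\item[(iii)] It needs no resampling.
\item[(iv)] One estimate of the variance parameters serves all areas, all linear combinations of areas and all confidence levels.
\item[(v)] Its existence needs no condition on leverages, and only identifiability restricts $p$.
\end{description}

We work in the general model for data $y\in\mathbb R^N$ and a scalar target $\theta$:
\begin{equation}\label{model}
\binom{\theta}{y}\sim N\left(\binom{x'\beta}{X\beta},\Sigma(\psi)\right),\qquad
\Sigma(\psi)=\Sigma_0+\sum_{j=1}^q\psi_j\Sigma_j=\begin{pmatrix}v_{00}&v'\\ v&V\end{pmatrix},\qquad\psi\in\Psi .
\end{equation}
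Here $X$ has full column rank $p<N$, the $\Sigma_j$ are known, and $\Sigma_1,\ldots,\Sigma_q\succeq0$. Let $V_j$ be the $y$-block of $\Sigma_j$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $X$. Fix $a$ with $X'a=x$, and put
\begin{gather*}
\Omega=U'VU,\qquad P=U\Omega^{-1}U',\qquad b=v-Va,\qquad d=v_{00}-2a'v+a'Va,\\
l_{RE}=-\tfrac12\log\det\Omega-\tfrac12y'Py,\qquad \cI_{jk}=\tfrac12\tr(PV_jPV_k).
\end{gather*}
The BLUP and its mean squared error, which do not depend on the choice of $a$, are
\[
\hat\theta(\psi)=a'y+b'Py,\qquad M(\psi)=d-b'Pb .
\]
We use these formulas whenever $\Omega(\psi)\succ0$, even for $\psi\notin\Psi$.

We call the model \emph{area-level} if $y$ is a vector $\vartheta$ of area means plus an independent $N(0,D)$ error with $D\succ0$ known, and $\theta=\ell'\vartheta$. We then take $a=\ell$, so that $b=-D\ell$ and $d=\ell'D\ell$. The direct interval is $\ell'y\pm z\sqrt d$.

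\medskip\noindent{\bf Regularity conditions}
\begin{description}
\item[R1] On $\Psi$ we have $\Sigma\succeq0$, $V\succ0$ and $\cI\succ0$.
\item[R2] Either (a) $\Sigma_0\succeq0$ and $\Psi\subset[0,\infty)^q$, or (b) $V(\psi)\preceq KV(\psi')$ for all $\psi,\psi'\in\Psi$.
\end{description}
Case (a) covers variance component models on their whole parameter space. Case (b) admits unstructured covariance matrices, since the symmetric matrices have a positive semidefinite basis. The letter $C$ denotes constants that depend only on $\alpha$, $q$ and, where it appears, $K$. Constants in $O(\cdot)$ and $\asymp$ are of the same kind. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\section{Uniformly second-order efficient confidence interval based on a non-area-specific estimator}

Let $\psi^{(0)}$ be the residual maximum likelihood (REML) estimator over $\Psi$. Any measurable function of $U'y$ with values in $\Psi$ that brings $l_{RE}$ within 1 of its supremum will do; the supremum is almost surely finite (Appendix C). Take three unconstrained scoring steps,
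\[
\psi^{(k+1)}=\psi^{(k)}+\cI(\psi^{(k)})^{-1}\nabla l_{RE}(\psi^{(k)}),\qquad k=0,1,2,
\]
and put $\hat\psi=\psi^{(3)}$. If an iterate violates $\Omega(\psi^{(k)})\succeq\frac12\Omega(\psi^{(0)})$, stop and put $\hat\psi=\psi^{(0)}$. An interior REML estimate is left unchanged, whereas a boundary estimate may move outside $\Psi$. Shedden and Ekvall (2026) use such an extended parameter set for nuisance variances.

Define
\[
g(\psi)=-\tfrac12\tr(\cI^{-1}\nabla^2M),\qquad \tau(\psi)=(\nabla M'\cI^{-1}\nabla M)^{1/2},
\]
and let hats denote evaluation at $\hat\psi$. Then $\hat M+2\hat g$ is the usual type of mean squared error estimator (Prasad and Rao 1990; Harville and Jeske 1992), except that it may be negative, and $\hat\tau$ estimates its standard error. We define $s^2$ as the positive root of
\begin{equation}\label{quad}
s^2-c\,\hat\tau^2/s^2=\hat M+2\hat g .
\end{equation}
The \emph{uniform NAS interval} is therefore
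\begin{equation}\label{UNAS}
\IU:\ \hat\theta(\hat\psi)\pm zs,\qquad
s^2=\tfrac12\Bigl\{\hat M+2\hat g+\sqrt{(\hat M+2\hat g)^2+(1+z^2)\hat\tau^2}\Bigr\}.
\end{equation}
In an area-level model we replace $s^2$ by $\min\{s^2,(3d+\hat M)/4\}$.

Equation (\ref{quad}) is a nonlinear version of (\ref{match}). Indeed, in model (\ref{FH}) an adjustment factor shifts the estimate by about $(\log\tilde L)'/\cI$. If we insert $s^2=M+c_i^*g$ at the shifted estimate, the terms of order $1/m$ in (\ref{quad}) read $c_i^*-cD_i/A=2-(A+D_i)(\log\tilde L)'$, which is (\ref{match}).

If $\tau=0$, then $\hat\theta$ and $M$ are free of $\psi$ (Appendix A.1) and there is nothing to estimate. We therefore assume $\tau>0$. At the true parameter put
\[
\nu=\frac M\tau,\qquad \delta=\frac1{1+\nu},\qquad
\eta=q\sum_{j=1}^q(\cI^{-1})_{jj}\,\cI_{jj}^{1/2}\,\lambda_{\max}(PV_j).
\]
The index $\eta$ does not depend on the target and plays the role of $m^{-1/2}$. It is a variant of the norm ratio of Ekvall and Bottai (2025). The index $\delta$ measures the relative uncertainty about $M$. It is typically $O(m^{-1/2})$ in the interior but can be of order one near the boundary. Finally, with $Z\sim N(0,1)$, let
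\[
\rho(t,w)=\frac{t+\sqrt{t^2+4cw}}2,\qquad
\Delta(\nu)=2E\,\Phi\bigl(z\sqrt{\rho(\nu+Z,1)/\nu}\bigr)-2\Phi(z),\qquad \Delta(0)=\alpha .
\]

\begin{thm}\label{t1}
Under R1--R2, the following hold for every $N$, $X$, $\beta$, $\psi\in\Psi$ and every target.
\begin{enumerate}
\item[(1)] $\bigl|\Pr(\theta\in\IU)-(1-\alpha)-\Delta(\nu)\bigr|\le C(\delta^3\eta+\eta^4)$.
\item[(2)] $\Delta$ decreases strictly from $\alpha$ to $0$, and $\Delta(\nu)\asymp\delta^4$. Consequently,
\begin{equation}\label{main}
C^{-1}\delta^4-C\eta^4\ \le\ \Pr(\theta\in\IU)-(1-\alpha)\ \le\ C(\delta^4+\eta^4).
\end{equation}
\item[(3)] In an area-level model, $\IU$ is strictly shorter than the direct interval in every sample.
\end{enumerate}
\end{thm}

The proof is in Appendices A--C. The positivity of $\Delta$ is what makes the result uniform. The constant $c$ was designed to cancel one term at interior points, but it turns out to give an error of the safe sign at every distance from the boundary.

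\begin{remark}\rm
No smaller constant works. With $c'>0$ in place of $c$, the proof of part (1) is unchanged, and Taylor expansion gives $\Delta(\nu)=z\phi(z)(c'-c)\nu^{-2}+O(\nu^{-3})$. If $c'<c$ and $\nu$ is large and fixed, the under-coverage therefore persists as $\eta\to0$.
\end{remark}

The same argument strengthens the guarantee for Hirose's interval, with no change to that interval.

\begin{thm}\label{t2}
In model (\ref{FH}), let $K^{-1}\le D_j\le K$ and $h_j\le K/m$ for all $j$. For $m\ge C$ and every $A\in[0,\infty)$, Theorem \ref{t1}(1) and (\ref{main}) hold for $I_i^{NAS}$, with $\eta\asymp m^{-1/2}$ and $\delta\asymp(1+\sqrt m\,A)^{-1}$. In particular, its coverage error is $O(m^{-2})$ for $A$ bounded away from zero, and
\[
\inf_{\beta,\,A\ge0}\Pr(\theta_i\in I_i^{NAS})\ge1-\alpha-Cm^{-2}.
\]
\end{thm}

We next compare the length with $2z\sqrt M$, the length available when $\psi$ is known. Let $e_j$ be the $j$th unit vector, and put $\tau_0=\max_j\cI_{jj}^{-1/2}\partial_jM$ and $\delta_0=\tau_0/(M+\tau_0)$. Since $\partial_jM\ge0$, we have $\tau_0\le\tau\le\tau_0\sum_j\{(\cI^{-1})_{jj}\cI_{jj}\}^{1/2}$. In particular $\tau_0=\tau$ when $q=1$.

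\begin{thm}\label{t3}
Assume R1--R2.
\begin{enumerate}
\item[(1)] There is an event $\cE$ with $\Pr(\cE^c)\le C\eta^4$ such that
\[
E\bigl[|\IU|1_{\cE}\bigr]\le2z\sqrt M+C(\delta^2+\delta\eta)\sqrt{M+\tau}.
\]
In an area-level model, $\cE^c$ contributes at most $C\eta^4\sqrt d$ to the expected length.
\item[(2)] Suppose that $\psi+\frac14\cI_{jj}^{-1/2}e_j\in\Psi$ for all $j$. Any interval $I^*$ with coverage at least $1-\alpha-\varepsilon$ on $\mathbb R^p\times\Psi$, where $0\le\varepsilon\le1$, satisfies
\[
\sup_\beta E_{\beta,\psi}|I^*|\ge2z\sqrt M+(C^{-1}\delta_0^2-C\varepsilon)\sqrt{M+\tau_0}.
\]
\end{enumerate}
\end{thm}

Theorems \ref{t2} and \ref{t3} are proved in Appendix A.

\section{Study of particular models}
\subsection{Study 1: the Fay--Herriot model with arbitrary leverage}
Here $\eta=\lambda_{\max}(P)(2/\tr P^2)^{1/2}$. The $m-p$ nonzero eigenvalues of $P$ lie between $(A+D_{\max})^{-1}$ and $(A+D_{\min})^{-1}$. As a minimum of affine functions, $M$ is concave. Hence $M\ge A\,\partial M/\partial A$ and $\delta\le A^{-1}\cI^{-1/2}$. For the target $\theta_i$, the condition $\tau>0$ means $h_i<1$.

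\begin{col}
In model (\ref{FH}), for any $X$ of rank $p<m$ and any area with $h_i<1$,
\[
-\frac{C(D_{\max}/D_{\min})^4}{(m-p)^2}\le\Pr(\theta_i\in\IU)-(1-\alpha)\le\frac{C(1+D_{\max}/A)^4}{(m-p)^2},
\]
where $C$ depends only on $\alpha$. The lower bound holds for all $A\ge0$.
\end{col}

Thus $p$ may be proportional to $m$, and the leverage may be arbitrarily close to one.

Suppose further that $K^{-1}\le D_j\le K$, $A\le K$, $p\le m/2$ and $h_i\le1/2$. Then $M\asymp A+h_i$ and $\tau\asymp\eta\asymp m^{-1/2}$. By Theorem \ref{t3}, for large $m$,
\[
E|\IU|-2z\sqrt M\ \asymp\ m^{-1}(A+h_i+m^{-1/2})^{-3/2}.
\]
No interval with uniform under-coverage $o(m^{-1})$ has an excess of smaller order for all $\beta$. At $A=0$ with $h_i=O(m^{-1/2})$, the optimal length has order $m^{-1/4}$.

\subsection{Study 2: several variance parameters}
\begin{col}\label{c2}
Assume R1, $N\le Km$, $p=o(m)$, $\|V_j\|\le K$, and $K^{-1}I\preceq V\preceq KI$ on $\Psi$. Assume also that $\|\sum_ju_jV_j\|_F^2\ge m|u|^2/K$ for all $u$. Then, for large $m$, the coverage of $\IU$ is at least $1-\alpha-Cm^{-2}$ for all $\psi\in\Psi$ and all targets. If $\Psi$ contains the ball of radius $r\le1$ about $\psi$, the coverage error is at most $Cr^{-4}m^{-2}$ in absolute value.
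\end{col}

Indeed, $\|U'BU\|_F^2\ge\|B\|_F^2-2p\|B\|^2$ for symmetric $B$. So all eigenvalues of $\cI$ have order $m$, and $\eta\le Cm^{-1/2}$. Concavity and $M\ge0$ on the ball give $|\nabla M|\le M/r$, and hence $\delta\le Cr^{-1}m^{-1/2}$.

Corollary \ref{c2} covers the nested error regression model with between two and a bounded number of units per area. It also covers the multivariate Fay--Herriot model of fixed dimension with an unstructured, possibly singular, covariance matrix.

Independent blocks are not needed. Take the balanced $m\times m$ crossed layout with a common mean, random rows, random columns and unknown error variance. There $\lambda_{\max}(PV_j)^2/\cI_{jj}\le2/(m-1)$ for each $j$. The row and column scores are uncorrelated, and each has squared correlation at most $1/m$ with the error score. Hence $\eta\le Cm^{-1/2}$ for $m\ge3$, and the under-coverage is $O(m^{-2})$ on the whole parameter space.

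\section{Conclusion and Discussion}
Hirose's matching equation is the linearization of a quadratic equation that makes sense in every model of the form (\ref{model}). Solving it exactly keeps the practical advantages of her method and gives a coverage guarantee of order $m^{-2}$ that extends to the boundary.

The results have limits. We assume normality and a linear covariance structure, and the constants depend on $q$. We have not evaluated the constants or run simulations. The guarantee bounds the under-coverage but does not show that it is zero. When $\delta$ is of order one, the interval is conservative by about $\Delta(\nu)$.

\appendix
\section{Proof of Theorems}
For $\eta\ge\eta_0>0$, the probability bounds are trivial, and so is Theorem \ref{t3}(1) with $\cE=\emptyset$. In proving them we therefore take $\eta$ to be smaller than a suitable constant.

\subsection{Canonical form}
Fix the true $\psi$, and put $\xi=\Omega^{-1/2}U'y$ and $e=\theta-\hat\theta(\psi)$. These are independent, with laws $N(0,I)$ and $N(0,M)$. The linear map $(\theta,y)\mapsto(e,\xi)$ transforms $\Sigma_j$ into a matrix
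\[
\begin{pmatrix}M_j&\bar k_j'\\ \bar k_j&\bar H_j\end{pmatrix}\succeq0,\qquad \|\bar H_j\|=\lambda_{\max}(PV_j),\qquad |\bar k_j|^2\le\|\bar H_j\|M_j .
\]
Use the coordinates $\psi_u=\psi+Lu$, where $LL'=\cI^{-1}$ and $L'(M_1,\ldots,M_q)'$ is a nonnegative multiple of $e_1$. Write
\[
H(u)=\sum_j(Lu)_j\bar H_j=\sum_ju_jH_j,\qquad k(u)=\sum_j(Lu)_j\bar k_j=\sum_ju_jk_j,\qquad Q=\{I+H(u)\}^{-1}.
\]
Every linear unbiased predictor is $\hat\theta(\psi)$ plus a linear function of $\xi$. Minimizing over that function shows that $M_j=\partial_jM$ and
\begin{equation}\label{canon}
\hat\theta(\psi_u)=\hat\theta(\psi)+k(u)'Q\xi,\qquad M(\psi_u)=M+\tau u_1-k(u)'Qk(u).
\end{equation}
Moreover,
\begin{equation}\label{size}
\tfrac12\tr H_jH_l=1_{\{j=l\}},\qquad\|H(u)\|\le\eta|u|,\qquad g=\sum_j|k_j|^2\le\eta\tau .
\end{equation}
The second relation follows from $|(Lu)_j|\le(\cI^{-1})_{jj}^{1/2}|u|$ and $(\cI^{-1})_{jj}\cI_{jj}\ge1$. The third follows from $g=\sum_{j,l}(\cI^{-1})_{jl}\bar k_j'\bar k_l\le q\sum_j(\cI^{-1})_{jj}|\bar k_j|^2$ and $M_j\le\cI_{jj}^{1/2}\tau$. In particular, $\tau=0$ forces $k\equiv0$. Put
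\[
\mu=g/\tau\le\eta,\qquad\kappa=\delta+\eta .
\]
Let $u^{(k)}$ and $\hat u$ be the coordinates of $\psi^{(k)}$ and $\hat\psi$. The next lemma is proved in Appendix C.

\begin{lem}\label{l1}
$\Pr(|u^{(0)}|\ge t)\le Ce^{-t/C}$ for $0\le t\le1/(2\eta)$.
\end{lem}

For a word $\omega=(j_1,\ldots,j_r)$ of length $|\omega|=r$, let $H_\omega=H_{j_1}\cdots H_{j_r}$, and define the \emph{forms}
\[
\Xi_\omega=\eta^{1-r}\tr\{H_\omega(\xi\xi'-I)\}\quad(r\ge1),\qquad
\zeta_{j\omega}=g^{-1/2}\eta^{-r}k_j'H_\omega\xi\quad(r\ge0).
\]
Set $\Xi_\emptyset=0$, and set $\zeta_{j\omega}=0$ if $g=0$. The matrix of each quadratic form has Frobenius norm at most $\sqrt2$ and operator norm at most $\eta$. Each linear form has variance at most one. So the forms have uniformly bounded sub-exponential norms. By the triangle inequality for that norm and Lemma \ref{l1},
\[
\Gamma=1+|u^{(0)}|+\sum_\omega(2q)^{-|\omega|}\Bigl(|\Xi_\omega|+\sum_j|\zeta_{j\omega}|\Bigr)
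\]
obeys the tail bound of Lemma \ref{l1}. Let $\cE=\{\Gamma\le\log^2\eta\}$, so that $\Pr(\cE^c)\le C\eta^{10}$. Write $E_*Y=E[Y1_\cE]$, and write $Y=O_*(t)$ if $|Y|\le Ct\Gamma^C$ on $\cE$. Such a variable has $E_*|Y|\le Ct$. A variable that is $O_*(\eta)$ is uniformly small on $\cE$.

Let $\pi$ denote any polynomial in the forms with $|\omega|\le3$ that has bounded degree, bounded nonrandom coefficients, and only monomials of \emph{odd} degree. A nonzero joint cumulant of $r\ge2$ forms involves either no linear form or exactly two. It is a linear combination of traces of products of $r$ matrices in the first case, and of products of $r-2$ matrices between two vectors in the second. In both cases it is $O(\eta^{r-2})$. The forms are centered, and a partition of an odd set without singletons has a block of size at least three. Hence
\begin{equation}\label{parity}
E\pi=O(\eta),\qquad E_*\pi=O(\eta).
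\end{equation}
Finally, $\cN$ denotes any term of the form $\eta\kappa\pi+O_*(\eta\kappa^2)$. This includes $\eta^2\pi+O_*(\eta^3)$.

\subsection{Theorem 1}
{\bf Step 1: the estimator.} Let $W_j(u)=\frac12\tr\{QH_jQ(\xi\xi'-I)\}$ and $W=W(0)$, so that $EW=0$ and $\mathrm{Cov}(W)=I$. In the new coordinates the information is $\cI_{jl}(u)=\frac12\tr(QH_jQH_l)$, and the score is $W(u)-\cI(u)u$. A scoring step is therefore the map $T(u)=\cI(u)^{-1}W(u)$.

Expand $Q$ in its Neumann series, and use $|\tr H_\omega|\le2\eta^{|\omega|-2}$ for $|\omega|\ge2$. The tails of the series are geometric, by the definition of $\Gamma$. Uniformly in $|u|\le C\Gamma$,
\begin{equation}\label{T}
T(u)=W+\eta T_2(u)+\eta^2T_3(u)+O_*(\eta^3).
\end{equation}
Here $T_k$ is a homogeneous polynomial of degree $k$ jointly in $u$ and the forms, with bounded coefficients, and
\[
\eta T_{2j}(u)=\sum_{k,l}\tr(H_jH_kH_l)W_ku_l-\sum_lu_l\tr\{H_jH_l(\xi\xi'-I)\}.
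\]
At $u=W$, both sums have mean $\sum_l\tr(H_jH_l^2)$. Thus $ET_2(W)=0$.

On $\cE$ all iterates satisfy $\|H(u^{(k)})\|\le1/3$, so the iteration is not stopped. Applying (\ref{T}) three times gives $u^{(1)}=W+O_*(\eta)$, then $u^{(2)}=W+\eta T_2(W)+O_*(\eta^2)$, and finally
\[
\hat u=W+\eta T_2(W)+\eta^2\pi+O_*(\eta^3).
\]
Insert this into (\ref{canon}) and into the first two derivatives of $M(\psi_u)$. Using (\ref{size}), we get
\begin{align*}
\hat M/\tau&=\nu+W_1+\eta T_{21}(W)-|k(W)|^2/\tau+\eta^2\pi+O_*(\eta^3),\\
\hat g&=g\{1+\eta\pi+O_*(\eta^2)\},\qquad \hat\tau^2=\tau^2\{1+\eta\pi+O_*(\eta^2)\},\\
\chi:=\hat\theta(\hat\psi)-\hat\theta(\psi)&=k(W)'\xi+\sqrt g\,\{\eta\pi+O_*(\eta^2)\}.
\end{align*}
Consequently the quantities in (\ref{UNAS}) satisfy
\begin{equation}\label{rep}
\begin{gathered}
s^2/\tau=\rho(\nu+W_1+R,\,1+S),\qquad Y:=\chi^2/\tau=\{k(W)'\xi\}^2/\tau+\cN,\\
R=2\mu+\eta T_{21}(W)-|k(W)|^2/\tau+\cN,\qquad S=\eta\pi+O_*(\eta^2).
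\end{gathered}
\end{equation}

\noindent{\bf Step 2: area-level models and part (3).} Put $\gamma=b'Pb=d-M\le d$. Since $b$ is constant, $\tau\le\eta\gamma$. Thus $U'b\ne0$ and $\hat\gamma>0$. Also $\Omega(\hat\psi)\succeq\frac12U'DU$, which gives $\hat\gamma\le2d$. The cap $t=(3d+\hat M)/4=d-\hat\gamma/4$ therefore lies in $[d/2,d)$. This proves part (3), for every value of $\eta$.

On $\cE$ we have $\hat\gamma\ge\gamma/2$, $\hat\tau\le2\tau$ and $\hat g\le2g$. Hence
\[
t-c\hat\tau^2/t-(\hat M+2\hat g)\ge\gamma\{3/8-(8c+4)\eta^2\}>0 .
\]
So the cap is inactive on $\cE$, and (\ref{rep}) remains valid.

\medskip\noindent{\bf Step 3: coverage.} Part (1) follows from the next lemma.

\begin{lem}\label{l2}
Let $\chi$ and $s$ be functions of $\xi$ that satisfy (\ref{rep}) on $\cE$. Any interval equal to $\hat\theta(\psi)+\chi\pm zs$ on $\cE$ has coverage $1-\alpha+\Delta(\nu)+O(\delta^3\eta+\eta^4)$.
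\end{lem}

\begin{proof}
We have $E|k(W)|^2=g$. Linear and quadratic forms are uncorrelated and fourth cumulants are $O(\eta^2)$, so $E\{k(W)'\xi\}^2=g\{1+O(\eta^2)\}$. The explicit terms of $R$ and of $Y$ thus both have mean $\mu+O(\eta^3)$. They are also $\eta$ times even polynomials with bounded coefficients. By (\ref{parity}),
\begin{equation}\label{mom}
R,S,Y=O_*(\eta),\qquad E_*(R-Y)=O(\eta\kappa^2),\qquad E_*RW_1,\ E_*YW_1,\ E_*S=O(\eta\kappa).
\end{equation}

Let $F(x)=2\Phi(ze^{x/2})-1$. Both $F(x)$ and $e^xF'(x)$ are bounded on $\mathbb R$, as is each of their derivatives. Uniformly in $x,t\in\mathbb R$,
\begin{equation}\label{shift}
\Phi(e^{x/2}(z+t))+\Phi(e^{x/2}(z-t))-1=F(x)-t^2e^xF'(x)+O(t^4).
\end{equation}
For $|t|\le z/2$ this is Taylor's theorem, since the fourth derivative in $t$ is bounded uniformly in $x$. For $|t|>z/2$ it follows from boundedness.

With $\rho=\rho(t,w)$, define
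\[
G(t,w)=F(\log(\rho/\nu)),\qquad J(t,w)=F'(\log(\rho/\nu))/\nu .
\]
If $\nu=0$, set $G=1$ and $J=0$. Apply (\ref{shift}) with $e^x=s^2/M$ and $t=\chi/s$. On $\cE$, the conditional coverage given $\xi$ is $G-YJ+O(Y^2/\rho^2)$, evaluated at $(\nu+W_1+R,1+S)$. This also holds for $\nu=0$, when the conditional coverage is the indicator of $Y\le z^2\rho$.

Let $w\in[1/2,2]$ and $r=\sqrt{t^2+4cw}>\rho$. Then $\partial_t\log\rho=1/r$ and $\partial_w\log\rho=c/(\rho r)$. Also $J=e^xF'(x)/\rho$ at $x=\log(\rho/\nu)$. Repeated differentiation gives, for $j+k\le3$,
\[
|\partial_t^j\partial_w^kG|\le C\rho^{-j-2k},\qquad|\partial_t^j\partial_w^kJ|\le C\rho^{-1-j-2k}.
\]
Treating the cases $|x|\le\nu/2$ and $|x|>\nu/2$ separately, we also have
\begin{equation}\label{peetre}
1/\rho(\nu+x,w)\le C\delta(1+|x|)^2 .
\end{equation}
By Taylor's theorem, the conditional coverage is therefore
\[
G(\nu+W_1,1)+R(G_t+W_1G_{tt})+SG_w-Y(J+W_1J_t)+O_*(\delta^3\eta+\delta^2\eta^2),
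\]
where functions without arguments are evaluated at $(\nu,1)$. At that point,
\[
G_t-J=J(\nu/r-1)=-\frac{4cJ}{r(r+\nu)}=O(\delta^3).
\]
Write $RG_t-YJ=(R-Y)G_t+Y(G_t-J)$ and use (\ref{mom}). The coverage is then
\[
EG(\nu+W_1,1)+O(\delta\eta\kappa^2+\eta^{10}).
\]

After a rotation, $W_1=\frac12\sum_k\lambda_k(\xi_k^2-1)$ with $\sum\lambda_k^2=2$ and $|\lambda_k|\le\eta$. Following Lindeberg, replace the summands one at a time by centered normal variables with the same variances. The intermediate sums have bounded moments, and $|G_{ttt}(\nu+x,1)|\le C\delta^3(1+|x|)^6$. The total change in the expectation is thus at most $C\delta^3\sum|\lambda_k|^3\le C\delta^3\eta$. Finally, $EG(\nu+Z,1)=1-\alpha+\Delta(\nu)$ and $\delta\eta\kappa^2\le C(\delta^3\eta+\eta^4)$.
\end{proof}

The assertions about $\Delta$ in part (2) are proved in Appendix B. Then (\ref{main}) follows from part (1) and the inequality $\delta^3\eta\le t\delta^4+t^{-3}\eta^4$ with a small $t>0$. \qed

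\subsection{Theorem 2}
We verify (\ref{rep}) for Hirose's interval. Here $q=1$, and we put $\sigma=\cI^{-1/2}\asymp(1+A)\eta$.

\medskip\noindent{\bf Deterministic estimates.} Write $P=V^{-1/2}(I-\Pi)V^{-1/2}$, where $\Pi$ is an orthogonal projection with $|\Pi e_j|^2=\Pi_{jj}\le C/m$. Expanding $P^k$ and using that $V$ is diagonal gives $(P^k)_{jj}=(A+D_j)^{-k}\{1+O(\eta^2)\}$ for $k\le3$. Since $M=D_i-D_i^2P_{ii}$ and $\partial P/\partial A=-P^2$, we have, uniformly in $A\ge0$,
\begin{equation}\label{det}
\tau=\sigma B_i^2\{1+O(\eta^2)\},\quad\mu=\frac{\sigma\{1+O(\eta^2)\}}{A+D_i},\quad g_{3i}=g\{1+O(\eta^2)\},\quad g_{2i}=O(\eta\tau).
\end{equation}
It follows that $\delta\asymp\eta/(A+\eta)$ and that $\epsilon_0:=c\sigma/(A+\sigma)\le C\kappa$. Also $g_{3i}\le C\eta^2(D_i-M)$ for every $A$, so the area-specific substitute is never used when $m$ is large.

\medskip\noindent{\bf The estimator.} Let $\check A>0$ maximize $A^cL_{RE}(A)$, and put $u=(\check A-A)/\sigma$ and $\epsilon=c\sigma/\check A$. Stationarity gives
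\begin{equation}\label{stat}
u=T(u)+\epsilon/\cI(u).
\end{equation}
Choose $U$ so that $U'DU$ is diagonal, with increasing entries $\lambda_k\in[K^{-1},K]$. Then $H_1$ and $Q$ are diagonal, with entries $a_k=\sigma/(A+\lambda_k)$ and $Q_k=(A+\lambda_k)/(\check A+\lambda_k)$, and
\[
T(u)=\sum_kQ_k^2a_k(\xi_k^2-1)\Big/\sum_kQ_k^2a_k^2 .
\]
The $Q_k$ are monotone in $k$ and have bounded ratios. Summation by parts gives $|T(u)|\le C\max_l|\sum_{k\le l}a_k(\xi_k^2-1)|$, whatever the value of $\check A$. This maximum has an exponential tail by Doob's inequality, so we may add it to $\Gamma$ without affecting the preceding arguments.

Now (\ref{stat}) gives $u\ge-C\Gamma$. If $u\ge1$, then $\epsilon\le c/u$ and $1/\cI(u)\le C(1+\eta u)^2$, so $u\le C\Gamma+C\eta^2u$. Hence $|u|\le C\Gamma$, and (\ref{stat}) gives $\epsilon=O_*(1)$. The identity $\epsilon-\epsilon_0=\epsilon\epsilon_0(1-u)/c$ then yields first $\epsilon=O_*(\kappa)$ and next $\epsilon=\epsilon_0+O_*(\kappa^2)$. Substituting (\ref{T}) into (\ref{stat}) repeatedly, we obtain in turn
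\[
u=W+O_*(\kappa),\qquad u=W+\eta T_2(W)+\epsilon_0+O_*(\kappa^2),\qquad u=W+\eta T_2(W)+\epsilon+\cN .
\]

\noindent{\bf The interval.} By (\ref{canon}), $\chi=k(W)'\xi+\sqrt g\{\kappa\pi+O_*(\kappa^2)\}$, so $Y$ has the form required in (\ref{rep}). By (\ref{canon}) and (\ref{det}), $s^2=M(\check A)+(2-c)g_{3i}(\check A)$ satisfies
\begin{equation}\label{sH}
s^2/\tau=\nu+W+2\mu+\eta T_2(W)-\mu W^2+(\epsilon-c\mu)+\cN .
\end{equation}
The identity $1/g_{1i}=B_i^{-2}\{1/A-1/(A+D_i)\}$, used at $\check A$, gives
\[
\frac{c\tau}{g_{1i}(\check A)}=\{1+O(\eta^2)\}\Bigl(1+\frac{\sigma u}{A+D_i}\Bigr)^2\Bigl(\epsilon-\frac{c\sigma}{\check A+D_i}\Bigr)=\epsilon-c\mu+\cN .
\]
Therefore $s^2=g_{1i}(\check A)+O_*(\eta\tau)=g_{1i}(\check A)\{1+O_*(\eta\kappa)\}$. This is positive on $\cE$, and $c\tau/s^2=\epsilon-c\mu+\cN$. Subtracting from (\ref{sH}) gives $s^2/\tau-c\tau/s^2=\nu+W+R$, with $R$ as in (\ref{rep}). Thus (\ref{rep}) holds with $S=0$, and Lemma \ref{l2} applies. \qed

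\subsection{Theorem 3}
{\bf Part (1).} We have $\partial_t\sqrt\rho=O(\rho^{-1/2})$, while $\partial_t^2\sqrt\rho$ and $\partial_w\sqrt\rho$ are $O(\rho^{-3/2})$. By (\ref{rep}) and (\ref{peetre}),
\[
s/\sqrt\tau=\sqrt{\rho(\nu,1)}+W_1(\partial_t\sqrt\rho)(\nu,1)+O_*(\delta^{3/2}+\eta\delta^{1/2}).
\]
Moreover, $\sqrt{\rho(\nu,1)}-\sqrt\nu\le c\rho(\nu,1)^{-3/2}\le C\delta^{3/2}$ and $E_*W_1=O(\eta)$. Since $\tau=\delta(M+\tau)$, the bound follows. In an area-level model, $s\le\sqrt d$ on $\cE^c$.

\medskip\noindent{\bf Part (2).} It suffices to treat $p=0$. Indeed, averaging over $\beta\sim N(0,tI)$ gives a model without fixed effects, with the same $b$ and $d$ and with $(V+tXX')^{-1}$ in place of $P$. As $t\to\infty$ this matrix tends to $P$. Hence $M$, $\nabla M$ and $\cI$ converge to their original values. The argument below keeps the original second parameter point $\psi'$, and its inequalities hold for all large $t$.

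Scale the target so that $M+\tau_0=1$, and hence $\tau_0=\delta_0$. Let $j$ attain the maximum in $\tau_0$, and put $\psi'=\psi+\frac14\cI_{jj}^{-1/2}e_j$. The corresponding increment in Appendix A.1 has $H\succeq0$, $\|H\|_F^2=1/8$ and $|k|^2\le\|H\|\delta_0/4$. By (\ref{canon}), $M_*=M(\psi')$ satisfies
\[
M+\delta_0/8<M_*<1,\qquad M_*>1/8 .
\]
The likelihood ratio of $\psi'$ to $\psi$ has second moment $\det(I-H^2)^{-1/2}<2$.

Let $F_0=2\Phi-1$, let $\Lambda$ be the half-length of $I^*$, and put $Y=\Lambda-z\sqrt M$. We may assume $E\Lambda<\infty$. Whatever the center, the conditional coverage is at most $F_0(\Lambda/\sqrt M)$ under $\psi$ and at most $F_0(\Lambda/\sqrt{M_*})$ under $\psi'$. Since $F_0$ is strictly concave on $[0,\infty)$ and $F_0''(z)<0$,
\[
F_0(x)\le1-\alpha+2\phi(z)\bigl[x-z-C^{-1}\min\{(x-z)^2,|x-z|\}\bigr],\qquad x\ge0 .
\]
The coverage constraint at $\psi$, together with $M\le1$, gives
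\[
EY\ge C^{-1}E\min(Y^2,1)-C\varepsilon .
\]
This is immediate if $M=0$. The constraint at $\psi'$ and the Cauchy--Schwarz inequality give
\[
1-\alpha-\varepsilon\le F_0\bigl(z\sqrt{M/M_*}\bigr)+CE_{\psi'}\min(|Y|,1)
\le1-\alpha-\delta_0/C+C\{E\min(Y^2,1)\}^{1/2}.
\]
Hence $E\min(Y^2,1)\ge\delta_0^2/C-C\varepsilon^2$, and $EY\ge\delta_0^2/C-C\varepsilon$. \qed

\section{Proof of $\Delta(\nu)\asymp(1+\nu)^{-4}$}
Let $\nu>0$, and put $t=\nu+Z$, $\rho=\rho(t,1)$, $r=\sqrt{t^2+4c}$ and $f=F'(\log(\rho/\nu))>0$. We use
\[
r-\rho=c/\rho,\qquad r-t=2c/\rho,\qquad F''(x)=\tfrac12(1-z^2e^x)F'(x).
\]
Differentiating under the expectation gives
\begin{equation}\label{b1}
-\nu\Delta'(\nu)=E[f(1-\nu/r)]=E[f(Z+2c/\rho)/r].
\end{equation}
Apply the identity $E[Z\varphi(Z)]=E\varphi'(Z)$ of Stein (1981) to $\varphi=f/r$, and use $2c=(1+z^2)/2$:
\begin{equation}\label{b2}
-\nu\Delta'(\nu)=E\Bigl[f\Bigl\{\frac{1-z^2\rho/\nu}{2r^2}-\frac t{r^3}+\frac{1+z^2}{2\rho r}\Bigr\}\Bigr].
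\end{equation}
Add $z^2/(2\nu^2)$ times the first equality of (\ref{b1}) to (\ref{b2}), and complete the square:
\[
-\Bigl(\nu+\frac{z^2}{2\nu}\Bigr)\Delta'(\nu)
=E\left[f\left\{\frac{2c}{\rho r^3}+\frac c{2\rho^2r^2}
+\frac{z^2}2\left(\Bigl(\frac1r-\frac1\nu\Bigr)^2+\frac c{\rho^2r^2}+\frac c{\nu\rho r^2}\right)\right\}\right].
\]
The right side is positive, so $\Delta'<0$. Dominated convergence gives $\Delta(0+)=\alpha$ and $\Delta(\infty)=0$.

Now let $\nu\ge1$. By (\ref{peetre}) and $r-\nu=Z+2c/\rho$, the integrand is at most $C\nu^{-4}(1+|Z|)^C$. On $\{|Z|\le1\}$ it is at least $\nu^{-4}/C$. Thus $-\Delta'(\nu)\asymp\nu^{-5}$, and integration gives $\Delta(\nu)\asymp\nu^{-4}$. Monotonicity covers $\nu\le1$. \qed

\section{Proof of Lemma \ref{l1}}
We use the covering method of Le Cam (1973) and Birg\'e (1983). Whiten the error contrasts so that the true $\Omega$ is $I$, and let $f_\Omega$ be the $N(0,\Omega)$ density. The function
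\[
\varrho(\Omega,\Omega')=\|\log(\Omega^{-1/2}\Omega'\Omega^{-1/2})\|_F
\]
is a metric on the positive definite matrices (Bhatia 2007, Chapter 6). Put $\|B\|_\Omega=\|\Omega^{-1/2}B\Omega^{-1/2}\|_F$. For $t\ge1$, consider the shell of matrices $\Omega=\Omega(\psi')$, $\psi'\in\Psi$, with $t\le\varrho(I,\Omega)\le2t$.

\medskip\noindent{\bf Covering the shell.} The shell splits into at most $Ct^q$ pieces within each of which $\Omega\preceq C\Omega'$ for all pairs. Under R2(b), one piece suffices. Under R2(a), write $\Omega=\Omega_0+\sum_jw_j\Omega_j$ with all matrices positive semidefinite, $w_j\ge0$, and $\|\Omega_j\|=1$ for $j\ge1$. On the shell, $e^{-2t}I\preceq\Omega\preceq e^{2t}I$, so $w_j\le e^{2t}$. Classify the matrices by the integers $\lfloor\log(w_j+e^{-2t})\rfloor$. Within one class,
\[
\Omega\preceq e\Omega'+qe^{1-2t}I\preceq e(1+q)\Omega' .
\]

Fix $\Omega'$ in a piece. For $\Omega$ in the same piece, $\|\Omega-\Omega'\|_{\Omega'}\le C\varrho(\Omega',\Omega)\le Ct$, and the norms $\|\cdot\|_\Omega$ and $\|\cdot\|_{\Omega'}$ differ by a bounded factor. The family is affine of dimension $q$. A volume argument therefore covers the shell by $Ct^{2q}$ cells $\{\Omega:\|\Omega-\Omega_*\|_{\Omega_*}\le1/(8q)\}$, with centers $\Omega_*$ in the shell.

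\medskip\noindent{\bf One cell.} Write $\Omega=\Omega_*^{1/2}(I+B)\Omega_*^{1/2}$. Here $B$ is a combination of $q$ fixed Frobenius-orthonormal matrices $B_j$, with coefficients at most $1/(8q)$ in absolute value. Let $\xi_*=\Omega_*^{-1/2}\xi$. Since $\lambda/(1+\lambda)\le\log(1+\lambda)$,
\[
2\log\frac{f_\Omega}{f_{\Omega_*}}\le\tr\bigl[\{I-(I+B)^{-1}\}(\xi_*\xi_*'-I)\bigr]
\le\Theta:=\sum_{|\omega|\ge1}(8q)^{-|\omega|}\bigl|\tr\{B_\omega(\xi_*\xi_*'-I)\}\bigr| .
\]
The weights sum to $1/7$, and $\|B_\omega\|_F\le1$. Jensen's inequality and the moment generating function of a normal quadratic form give $\int e^\Theta f_{\Omega_*}\le C$. By the inequalities of Markov and H\"older,
\[
\Pr\Bigl(\sup_{\rm cell}f_\Omega\ge e^{-1}f_I\Bigr)\le C\int(e^\Theta f_{\Omega_*})^{1/3}(f_{\Omega_*}f_I)^{1/3}\le C\Bigl(\int\sqrt{f_{\Omega_*}f_I}\Bigr)^{2/3}.
\]
Let $\lambda_k$ be the eigenvalues of $\log\Omega_*$. The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at zero, so it is subadditive. Hence
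\[
\int\sqrt{f_{\Omega_*}f_I}=\prod_k\cosh(\lambda_k/2)^{-1/2}\le\cosh(t/2)^{-1/2}\le\sqrt2\,e^{-t/4}.
\]

\noindent{\bf Conclusion.} Sum over the cells and over the shells with radii $t,2t,4t,\ldots$. With probability at least $1-Ce^{-t/7}$, every $\psi'\in\Psi$ with $l_{RE}(\psi')\ge l_{RE}(\psi)-1$ has $\varrho(I,\Omega(\psi'))<t$. In particular, the supremum of $l_{RE}$ is almost surely finite.

The distance $\varrho(I,I+H(u))$ increases along rays from the origin. Also $|\log(1+\lambda)|\ge|\lambda|/\sqrt2$ for $|\lambda|\le1/2$. By (\ref{size}), $\varrho(I,I+H(u))\ge\min\{|u|,1/(2\eta)\}$, and the lemma follows. \qed

\end{document}
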